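# ON THE BEST DISCRETE INNOVATION LAW IN MULTISTAGE STOCHASTIC PROGRAMS: CONVEX COST-TO-GO AND MARKOV DEPENDENCE

Claude

*Autonomous unpublished manuscript*

An $M$-stage stochastic program driven by independent, identically distributed innovations is usually solved after their law has been replaced by a law with $N$ atoms. We determine the worst-case error of the best such law, which may depend on the problem. The states are supposed bounded. The cost-to-go functions are supposed convex in an $n$-dimensional decision state and Lipschitz both in it and in a $q$-dimensional Markov state, with moduli and oscillations dominated by one function of mean at most one. For fixed $n\ne 2q$ the uniform error of the optimal values has the exact order

$$M\,N^{-1/2}\,(1+N/M)^{-\alpha},\qquad \alpha=\min\Big\{\frac{3}{2(n+q)},\ \frac{2}{n+2q}\Big\},$$

whatever the dimension of the innovations. If every stage may have its own law, the order is $MN^{-1/2-\alpha}$. For $M\ge2$ this is also the order of the loss of the resulting policy, provided the discretized problems satisfy the same assumptions. For $n=2q$ the results hold up to a logarithmic factor. The upper bound for optimal values is extended to unbounded autoregressive states with a finite moment of some order greater than one.

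*Keywords:* multistage stochastic programming, scenario generation, Markov dependence, optimal rate of convergence, partial colouring

*AMS Subject Classification:* 90C15, 41A46, 11K38

## 1. INTRODUCTION

Let $\eta^1,\dots,\eta^M$ be independent random elements (innovations) of a measurable space $Z$, typically $R^s$, with a common law $F$. They drive a Markov state $y^k=T^k(y^{k-1},\eta^k)\in Y\subset R^q$. Once $\eta^k$ has been observed, a decision $x^k\in X\subset R^n$ is taken. We consider the problem:

Find

$$Q^1_F(x^0,y^0),\qquad x^0\in X,\ y^0\in Y, \tag{1}$$

where $Q_F^{M+1}=0$ and, for $k=M,\dots,1$,

$$\begin{aligned} g^k_F(x,y,z)&=\inf\{c^k(x,x',y,z)+Q^{k+1}_F(x',T^k(y,z))\mid x'\in\mathcal K^k(x,y,z)\},\\ Q^k_F(x,y)&=\int g^k_F(x,y,z)\,F(\mathrm dz).\end{aligned} \tag{2}$$

The maps $T^k$ are measurable, the costs $c^k$ are real-valued, and the sets $\mathcal K^k(x,y,z)\subset X$ are nonempty. None of them depends on $F$. We suppose $n\ge1$ and $q\ge0$. Only the variables passed on to the next stage are counted in $n$; the others are minimized out in $c^k$.

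If a law $G_k$ is used at the stage $k$ in (2), we write $g^k_{\mathcal G}$ and $Q^k_{\mathcal G}$, where $\mathcal G=(G_1,\dots,G_M)$. Kaňková and Šmíd [8] studied the scheme $G_1=\dots=G_M=G$ with a discrete law $G$. Under their assumptions, a product grid with $N$ points gives an error of order nearly $N^{-1/s}$, and an empirical law gives nearly $N^{-1/2}$. This leaves open what the best law with $N$ atoms can achieve.

We answer this question in the worst-case sense, for bounded states and functions $g^k_F$ that are convex in $x$ and Lipschitz in $(x,y)$ (assumptions W.1–W.3 below). For $n\neq2q$ the error is, up to factors depending only on $n$ and $q$,

$$\frac{M}{\sqrt N}\Big(1+\frac NM\Big)^{-\alpha},\qquad \alpha=\begin{cases}\dfrac{3}{2(n+q)}&\text{if } n\ge2q,\\[2mm] \dfrac{2}{n+2q}&\text{if } n\le 2q.\end{cases} \tag{3}$$

Three consequences may be noted.

- The dimension $s$ plays no role, and no continuity in $z$ is needed. For fixed $M$, the best law always improves on the Monte Carlo rate.
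- While $q<n/2$, a Markov coordinate that enters in a merely Lipschitz way costs no more than a convex coordinate. Beyond this threshold the exponent follows a different formula.
- For $N\le M$, no common law improves on the order $M/\sqrt N$ in the worst case. Separate laws give the order $MN^{-1/2-\alpha}$, so the use of one law for all stages costs the factor $\min(M,N)^\alpha$.

Theorem 1 contains these assertions. Theorem 2 deals with decisions and Theorem 3 with unbounded autoregressive states. The upper bounds are existence results; no claim is made about the cost of finding $G$.

## 2. PROBLEM ANALYSIS

The symbol $|\cdot|$ denotes the Euclidean norm. For real-valued integrands $g^1,\dots,g^M$ on $X\times Y\times Z$ we introduce the following assumptions. A problem (1), (2) is said to fulfil them if $g^k=g_F^k$ do.

W.1 $X$ is a compact convex subset of the unit ball. Every $g^k$ is convex in $x$ and measurable in $z$.

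W.2 There exist constants $b_k$ and a measurable $L:Z\to[0,\infty)$ with $\int L\,\mathrm dF\le1$ such that

$$\begin{aligned}|g^k(x,y,z)-b_k|&\le L(z)(1+|y|),\\ |g^k(x,y,z)-g^k(x',y,z)|&\le L(z)(1+|y|)\,|x-x'|,\\ |g^k(x,y,z)-g^k(x,y',z)|&\le L(z)\,|y-y'|.\end{aligned}$$

W.3 $Y$ is a subset of the unit ball.

The bound on $\int L\,\mathrm dF$ fixes the unit of cost. Without it, all upper bounds are multiplied by $\int L\,\mathrm dF$.

We fix $\beta\in(1,2]$. As in [8], the multistage error will be bounded through one-stage errors, here

$$\varepsilon_k(G)=\sup_{x\in X,\,y\in Y}(1+|y|)^{-\beta}\Big|\int g^k(x,y,z)\,(G-F)(\mathrm dz)\Big|. \tag{4}$$

Henrion and Römisch [7] proposed a uniform error of this kind as the criterion for problem-based scenario generation. The usual multistage estimates rest on quantization or on sampling (see e.g. [8, 11, 13]). In terms of the number $N$ of branches at a node, they give the orders $N^{-1/s}$ and, at best, $N^{-1/2}$.

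The closest sharp result known to us belongs to convex geometry. For the single integrand $|\langle x,z\rangle|$ on the $n$-dimensional sphere, minimizing the uniform error means approximating a zonoid by zonotopes, and the order is $N^{-1/2-3/(2n)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [1]. The upper bound is due to Matoušek [9], with a logarithmic factor for $n=2,3$ that was removed by Siegel [15].

We take from [9, 15] the scheme of deleting light atoms by repeated partial colouring. The parametrization of a convex function $u$ by $x+\nabla u(x)$ goes back to Minty [10], and the corresponding nets for convex bodies to Dudley [3] and to Bronshtein and Ivanov [2]. Expansions with two scale indices are standard in hyperbolic cross approximation [4]. Chaining was combined with Šidák's inequality by Talagrand [16]. The main new steps are Proposition 1, which joins convexity in $x$ with Lipschitz continuity in $y$, and the matching examples of Proposition 4.

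We put $d=n+q$ and $\kappa=1/\alpha$, so that $2d/3\le\kappa\le d$. For $t>0$ let

$$\omega(t)=t^{-\alpha}\Lambda(t)^{1+\alpha},\qquad \Lambda(t)=\begin{cases}1&\text{if }n\ne2q,\\ \ln(\mathrm e+t)&\text{if }n=2q.\end{cases}$$

Then

$$\lambda^{-\alpha}\omega(t)\le\omega(\lambda t)\le(1+\ln\lambda)^2\omega(t)\qquad\text{for }\lambda\ge1. \tag{5}$$

Positive constants may change from line to line. A constant $C$ is absolute, $C_\beta$ depends only on $\beta$, and $c_*$, $C_*$ depend only on $n$ and $q$. An *$N$-point law* is a convex combination of at most $N$ point masses.

## 3. ONE-STAGE PROBLEMS

### 3.1. Auxiliary assertions

Let $\gamma_m$ be the standard Gaussian measure on $R^m$. A *strip* is a set $\{v:|\langle v,e\rangle|\le\lambda\}$ with $|e|=1$. We call $-\ln\gamma_1([-\lambda,\lambda])$ its *price*. Two published results will be used.

- **Šidák's inequality** [14]. An intersection of at most countably many strips with total price $t$ has Gaussian measure at least $\mathrm e^{-t}$.
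- **The Richter–Tchakaloff theorem** [12, Theorem 1.24]. For any $r$ functions integrable with respect to $F$, some $(r+1)$-point law gives them the same integrals as $F$.

The next lemma is the partial colouring argument of Gluskin [6] and Giannopoulos [5].

**Lemma 1.** If $S\subset R^m$ is closed, convex and symmetric and $\gamma_m(S)\ge\mathrm e^{-m/5}$, then $2S$ contains a vector from $\{-1,0,1\}^m$ with more than $m/10$ nonzero coordinates.

Proof. By symmetry, $\gamma_m(S+u)\ge\mathrm e^{-|u|^2/2}\gamma_m(S)$. Summing over $u\in\{\pm\frac12\}^m$, we find a point that lies in at least $2^m\mathrm e^{-m/8-m/5}>\mathrm e^{0.36m}$ of the sets $S+u$. A Hamming ball of radius $m/10$ has at most $\mathrm e^{0.33m}$ elements. Hence two of the corresponding vectors $u,u'$ differ in more than $m/10$ coordinates, and $u-u'\in2S$. □

Let $\mathcal J$ be the set of integer pairs $(j,l)$ with $0\le l\le2j$; if $q=0$, only $l=0$ is admitted. We put

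$$a_{jl}=2^{-j-\max(j,l)/2}.$$

For $f:X\times Y\to R^m$ we write $\|v\|_f=\sup_{x,y}|\langle v,f(x,y)\rangle|$.

**Proposition 1.** Let $X$ and $Y$ be as in W.1 and W.3. If every coordinate of $f:X\times Y\to R^m$ is

1. convex in $x$ and bounded in modulus by one,
2. Lipschitz with constant one in $x$ and in $y$,

then there exist sets $\mathcal E_{jl}$ of at most $40^d\,2^{nj+ql}$ unit vectors such that

$$\|v\|_f\le Cn\sqrt m\sum_{(j,l)\in\mathcal J}a_{jl}\max_{e\in\mathcal E_{jl}}|\langle v,e\rangle|,\qquad v\in R^m. \tag{6}$$

Proof. *Rounding.* Let $W$ be a subset of the ball of radius 2 in $R^r$. For $j\ge0$ choose a maximal $2^{-j}$-separated subset of $W$, and let $[w]_j$ be a nearest point of this subset to $w\in W$. Then $|w-[w]_j|\le2^{-j}$. By comparison of volumes, $[w]_j$ takes at most $(5\cdot2^j)^r$ values, and each of them is compatible with at most $4^r$ values of $[w]_{j-1}$. Thus the pair $([w]_{j-1},[w]_j)$ takes at most $(20\cdot2^j)^r$ values.

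*Expansion in $y$.* Rounding in $Y$, we write $f(x,y)=\sum_{l\ge0}D^l(x)$, where

$$D^l=u-u',\qquad u=f(\cdot,[y]_l),\quad u'=f(\cdot,[y]_{l-1}),$$

and $u'=0$ for $l=0$. Fix $l$ and one of the at most $(20\cdot 2^l)^q$ pairs $(u,u')$. The coordinates of $D=D^l$ satisfy $|D_i|\le\delta:=3\cdot2^{-l}$.

*Expansion in $x$.* The $2m$ functions $u_i,u_i'$ extend to convex functions on $R^n$ with Lipschitz constant one. For each $x\in X$ fix subgradients $\nabla u_i(x),\nabla u_i'(x)$ of these extensions. Let $p(x)$ be the average of these $2m$ vectors, and put $w(x)=x+p(x)$. Subgradients are monotone, and

$$|w(x)-w(\bar x)|^2\ge|x-\bar x|^2+2\langle p(x)-p(\bar x),x-\bar x\rangle, \tag{7}$$

with both terms on the right nonnegative. In particular, $w$ is injective. Rounding in $w(X)$ at the level $j$ divides $X$ into cells $\{x:[w(x)]_j=w(\bar x)\}$.

On such a cell define the affine map $P^j$ by

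$$P^j_i(x)=D_i(\bar x)+\langle\nabla u_i(\bar x)-\nabla u_i'(\bar x),x-\bar x\rangle .$$

We have

$$0\le u_i(x)-u_i(\bar x)-\langle\nabla u_i(\bar x),x-\bar x\rangle\le\langle\nabla u_i(x)-\nabla u_i(\bar x),x-\bar x\rangle,$$

and the same holds for $u_i'$. By (7), at every point of the cell,

$$\max_i|D_i-P_i^j|\le2\cdot2^{-j},\qquad \frac1m\sum_i|D_i-P^j_i|\le4^{-j}. \tag{8}$$

For $j\ge l$, multiplying these two bounds gives

$$\frac1m|D(x)-P^j(x)|^2\le Cn\,a_{jl}^2. \tag{9}$$

*Truncation.* For $j<l$ we modify $P^j$ so that (9) holds as well. Let $n'\le n$ be the affine dimension of the cell. Choose $n'+1$ points of the cell whose simplex has at least half of the supremal $n'$-dimensional volume. By Cramer's rule, every point of the cell is an affine combination of them with coefficients in $[-2,2]$.

Call an index $i$ exceptional if $|P_i^j|>2\delta$ at one of these points. At that point $|D_i-P_i^j|>\delta$. By (8), the proportion of exceptional indices is therefore at most $(n+1)4^{-j}/\delta$. For these indices replace $P^j_i$ by zero on the whole cell. For the others, $|P^j_i|\le4(n+1)\delta$ on the cell. The modified map is still affine on the cell, and by (8)

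$$\frac1m|D-P^j|^2\le\delta^2\,\frac{(n+1)4^{-j}}{\delta}+(4n+5)\delta\,4^{-j}\le Cn\,2^{-2j-l}.$$

This is (9).

*Summation.* Let $j_0=\lceil l/2\rceil$ and redefine $P^{j_0-1}=0$. By (9),

$$D=\sum_{j\ge j_0}(P^j-P^{j-1}).$$

Since $\delta\le Ca_{j_0l}$ and $a_{j-1,l}\le2^{3/2}a_{jl}$, the $j$th term has norm at most $C\sqrt{nm}\,a_{jl}$.

Once $(u,u')$ and the cells of $x$ at the levels $j-1$ and $j$ are given, this term is affine in $x$. It therefore lies in a fixed subspace of dimension at most $n+1$. There are at most $20^d2^{nj+ql}$ such subspaces. Let $\mathcal E_{jl}$ consist of one orthonormal basis of each. The projection of $v$ on any of them has norm at most $\sqrt{n+1}\max_{e\in\mathcal E_{jl}}|\langle v,e\rangle|$, and (6) follows. □

**Proposition 2.** Let $m\ge4$, let $X$ be as in W.1 and let $Y\subset R^q$ be arbitrary. If the coordinates of $f^1,\dots,f^M:X\times Y\to R^m$ are convex in $x$ and satisfy the inequalities of W.2 with $L=1$ and $b_k=0$, then the seminorm

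$$\|v\|=\sum_{k=1}^M\sup_{x,y}(1+|y|)^{-\beta}|\langle v,f^k(x,y)\rangle|$$

fulfils

$$\gamma_m\{v:\|v\|\le C_\beta d^{5/2}M\sqrt m\;\omega(1+m/M)\}\ge\mathrm e^{-m/5}.$$

Proof. *Step 1: the exponent.* For $(j,l)\in\mathcal J$ put $p=2j+\max(j,l)$ and $r=\kappa p/2-nj-ql$. Then $a_{jl}=2^{-p/2}$ and $2^{nj+ql}=a_{jl}^{-\kappa}2^{-r}$. Direct computation gives

$$\begin{array}{ll} r\ge q(j-l)&\text{if } l<j,\\ r=(n-2q)(l-j)/3&\text{if } l\ge j,\ n\ge2q,\\ r=(2q-n)(2j-l)/4&\text{if } l\ge j,\ n\le2q.\end{array}$$

Thus $r\ge0$. For a given $p$, the pair $(j,l)$ is determined in the three cases by $j-l$, $l-j$ and $2j-l$, respectively. There are at most $p+1$ pairs altogether. Consequently, for $0<\theta\le1$,

$$\sum_{(j,l)\text{ with given }p}2^{-\theta r}\le\begin{cases}C/\theta&\text{if }n\ne2q,\\ p+1&\text{if }n=2q.\end{cases} \tag{10}$$

*Step 2: one map.* Let $f$ be as in Proposition 1 and let $t>0$. We construct strips of total price at most $t$ on whose intersection

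$$\|v\|_f\le Cd^{5/2}\sqrt m\,\omega(t). \tag{11}$$

The price of a strip of half-width $2\sqrt d\,\lambda$ is at most $2\mathrm e^{-2d\lambda^2}\le\lambda^{-4d}$ for $\lambda\ge1$. It is at most $1+\ln(1/\lambda)\le5\lambda^{-1/5}$ for $\lambda<1$. In both cases it is at most $5\lambda^{-\rho}$ for every $\rho\in[1/5,4d]$.

Let $\tau\ge t^{-\alpha}$. For each $e\in\mathcal E_{jl}$ impose $|\langle v,e\rangle|\le2\sqrt d\,\lambda_{jl}$, where

$$\lambda_{jl}=\frac{\tau}{a_{jl}}\,\mu^{1/2}\,2^{-r/(8\kappa)},\qquad\mu=\min\Big\{\frac{a_{jl}}\tau,\frac\tau{a_{jl}}\Big\}.$$

Use $\rho=4\kappa$ if $a_{jl}\le\tau$, and $\rho=\kappa/3$ otherwise. In either case, the strips belonging to $(j,l)$ have total price at most

$$5\cdot40^d\,\tau^{-\kappa}\mu^{\kappa/2}2^{-r/2}.$$

The number $\mu$ decreases geometrically as $p$ moves away from $2\log_2(1/\tau)$, and this value is at most $C\ln(\mathrm e+t)$. By (10), the total price is at most $C\,40^d\tau^{-\kappa}\Lambda(t)$, and

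$$\sum_{\mathcal J}a_{jl}\lambda_{jl}\le Cd\,\tau\Lambda(t).$$

Take $\tau=(C\,40^d\Lambda(t)/t)^\alpha$, with $C\ge1$ the constant from the price estimate. Since $d\alpha\le3/2$, the relation (6) yields (11).

*Step 3: several maps.* For $i\ge0$, the maps $f^{k,i}(x,y)=2^{-i-1}f^k(x,2^iy)$, restricted to $|y|\le1$ and $2^iy\in Y$, satisfy the assumptions of Proposition 1. Those with empty domain are omitted. We have

$$\|v\|\le8\sum_{k=1}^M\sup_{i\ge0}2^{-i(\beta-1)}\|v\|_{f^{k,i}}. \tag{12}$$

Suppose $m\ge M$. Apply Step 2 to $f^{k,i}$ with

$$t_i=\big(1-2^{-2(\beta-1)/3}\big)\,2^{-i(\beta-1)\kappa}\,\frac m{5M}.$$

The total price over all $k$ and $i$ is at most $m/5$. By (5), $\omega(t_i)\le C_\beta2^{i(\beta-1)}\omega(1+m/M)$. The assertion follows from (11), (12) and Šidák's inequality.

Suppose $m<M$. The Gaussian mean of $\max_{e\in\mathcal E_{jl}}|\langle v,e\rangle|$ is at most $C\sqrt{d(j+1)}$. By (6) and (12), with the supremum replaced by a sum, the mean of $\|v\|$ is at most $C_\beta d^{3/2}M\sqrt m$. Markov's inequality completes the proof, because $1/2\ge\mathrm e^{-m/5}$ and $\omega(1+m/M)\ge2^{-3/2}$. □

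### 3.2. Deterministic approximation

**Proposition 3.** Let $N\ge3$ and let $h$ be an $F$-integrable function. If $g^1,\dots,g^M$ fulfil W.1 and W.2, then there exists an $N$-point law $G$ such that $\int h\,\mathrm dG=\int h\,\mathrm dF$ and

$$\sum_{k=1}^M\varepsilon_k(G)\le C_\beta\,d^{5/2}\,MN^{-1/2}\,\omega(1+N/M). \tag{13}$$

Proof. Call a finitely supported law admissible if it gives $L$ and $h$ the same integrals as $F$. An admissible 3-point law exists, and it has $\varepsilon_k\le2$. This settles the case $N<32$. Let $N\ge32$.

There are admissible laws with arbitrarily small $\sum_k\varepsilon_k$. Indeed, for any admissible law the points with $|y|>R$ contribute at most $2(1+R)^{1-\beta}$ to (4). Choose a fine finite net of the remaining bounded part of $X\times Y$. Apply the Richter–Tchakaloff theorem to $L$, $h$ and the functions $g^k(x,y,\cdot)$ with $(x,y)$ in the net. The Lipschitz bounds in W.2 control the error between the net points.

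We now thin such a law. Suppose it has $m>N$ atoms $z_i$ with weights $\pi_i>0$. At least $m/2$ atoms satisfy $\pi_iL(z_i)\le2/m$. Form four disjoint groups of $m'=\lfloor m/8\rfloor$ such atoms; note that $m'\ge\max(4,m/10)$. In each group, the functions

$$f_i^k(x,y)=\tfrac m2\,\pi_i\,(g^k(x,y,z_i)-b_k)$$

satisfy the assumptions of Proposition 2. Lemma 1 and (5) give a vector with entries in $\{-1,0,1\}$, supported on the group, with more than $m'/10$ nonzero entries and with seminorm at most $C_\beta d^{5/2}M\sqrt m\,\omega(1+m/M)$.

Some nontrivial linear combination $v$ of these four vectors solves the three equations

$$\sum_iv_i\pi_i=\sum_iv_i\pi_iL(z_i)=\sum_iv_i\pi_ih(z_i)=0.$$

Normalize it so that the largest of the four coefficients has modulus one. After a possible change of sign, at least $m'/20\ge m/200$ coordinates of $v$ equal $-1$. The weights $\pi_i(1+v_i)$ then define an admissible law with at most $199m/200$ atoms. The sum $\sum_k\varepsilon_k$ has increased by at most

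$$C_\beta d^{5/2}Mm^{-1/2}\omega(1+m/M)\le C_\beta d^{5/2}MN^{-1/2}\omega(1+N/M)\,(N/m)^{1/4},$$

where (5) was used.

Repeat the step until at most $N$ atoms remain. The successive values of $m$ decrease geometrically and exceed $N$, so the factors $(N/m)^{1/4}$ have a bounded sum. This proves (13). □

### 3.3. Lower bounds

The two expressions for $\alpha$ correspond to two perturbations of a convex function: sharpening a kink, and adding a smooth oscillation.

**Lemma 2.** Let $m$ be a natural number and $J=m^n$. If $(\delta,\sigma)$ equals $(m^{-1},m^{-3/2})$ or $(m^{-2},m^{-2})$, then there exist functions $\phi_\ell,\psi_\ell$, $\ell=1,\dots,J$, on $[0,1]^n$ and distinct points $x_0,\dots,x_J$ such that

a. $|\psi_\ell|\le2\delta$, and for $|\theta|\le1$ the function $\phi_\ell+\theta\psi_\ell$ is convex, with modulus and Lipschitz constant at most $C_*$,

b. $\sum_j\phi_\ell(x_j)=\sum_j\psi_\ell(x_j)=0$,

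c. the matrix $\Psi=(\psi_\ell(x_j))_{j,\ell}$ has at least $J/2$ singular values not smaller than $c_*\sigma\sqrt J$.

Proof. We first find functions with the property a, with $|\psi_\ell|\le\delta$, and with

$$\sum_\ell\psi_\ell(x)^2\le J\sigma^2,\qquad\operatorname{Var}\sum_\ell v_\ell\psi_\ell(U)\ge c_*\sigma^2|v|^2, \tag{14}$$

where $U$ is uniform on the cube.

For the second pair $(\delta,\sigma)$, take $\psi_\ell=m^{-2}\cos2\pi\langle\ell,x\rangle$, $\ell\in\{1,\dots,m\}^n$, and $\phi_\ell=2\pi^2n|x|^2$. The variance bound follows from orthogonality.

For the first pair, write $x=(\tilde x,x_{(n)})$ with $\tilde x\in[0,1]^{n-1}$. Use the indices $\ell=(a,t)\in I^{n-1}\times I$, where $I=\{0,\frac1m,\dots,\frac{m-1}m\}$. Put $b=1/(4m)$ and $u=x_{(n)}-\langle a,\tilde x\rangle-t\in[-n,1]$. Define

$$\psi_{a,t}=(b-\operatorname{dist}(u,\mathbb Z))^+=\sum_{i=-n}^{1}\big(\tfrac12|u-i-b|-|u-i|+\tfrac12|u-i+b|\big).$$

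Let $\phi_{a,t}$ be the same sum with $+|u-i|$ in place of $-|u-i|$. The property a is then immediate. For given $a$ and $x$, at most one $t$ has $\psi_{a,t}(x)\ne0$. This proves the first part of (14).

The $\nu$th Fourier coefficient of $\sum v_{a,t}\psi_{a,t}$ in the variable $x_{(n)}$ is

$$\frac{\sin^2\pi\nu b}{(\pi\nu)^2}\sum_a\hat v_a(\nu)\,\mathrm e^{-2\pi\mathrm i\nu\langle a,\tilde x\rangle},\qquad\hat v_a(\nu)=\sum_tv_{a,t}\mathrm e^{-2\pi\mathrm i\nu t}.$$

Let $m\le\nu<2m$. The first factor is at least $1/(8\pi^2m^2)$. The exponentials are orthogonal on $[0,m/\nu]^{n-1}$, a subcube of volume at least $2^{1-n}$. Moreover,

$$\sum_{\nu=m}^{2m-1}|\hat v_a(\nu)|^2=m\sum_tv_{a,t}^2.$$

By Parseval's identity the variance is at least $c_*m^{-3}|v|^2$. Thus (14) holds.

It remains to choose the points. The Gram determinant of $1,\psi_1,\dots,\psi_J$ is the determinant of the covariance matrix of the $\psi_\ell(U)$, so it is at least $(c_*\sigma^2)^J$. Evaluate these $J+1$ functions at $J+1$ independent uniform points. Expansion over permutations shows that the mean square of the resulting determinant is $(J+1)!$ times the Gram determinant. Choose $x_0,\dots,x_J$ for which the square is at least this mean. These points are distinct.

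Subtract from $\phi_\ell$ and $\psi_\ell$ their averages over the chosen points. Then a and b hold, and

$$\det\Psi^\top\Psi\ge J!\,(c_*\sigma^2)^J,\qquad\operatorname{tr}\Psi^\top\Psi\le(J+1)J\sigma^2 .$$

The eigenvalues of $\Psi^\top\Psi/(J\sigma^2)$ therefore have product at least $c_*^J$ and sum at most $2J$. If more than $J/2$ of them were below some $\epsilon<1$, the product would be at most $\epsilon^{J/2}\mathrm e^{2J}$. This is impossible for a sufficiently small $\epsilon=\epsilon(n)$, and c follows. □

**Proposition 4.** Let $1\le M_0\le N$ be integers. There exist a law $F$ on a finite set $Z$, integrands $f^1,\dots,f^{M_0}$ fulfilling W.1–W.3 with $L=1$ and $b_k=0$, distinct points $x_0,\dots,x_J\in X$, points $y_1,\dots,y_R\in Y$, and a number $\tau$ with

$$c_*N^{-1/2}(M_0/N)^\alpha\le\tau\le1,$$

such that for every $N$-point law $G$ the errors $E^k(x,y)=\int f^k(x,y,z)\,(G-F)(\mathrm dz)$ have the following properties:

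a. $\sum_jE^k(x_j,y_i)=0$ for all $k$ and $i$,

b. $E^k(x_j,y_i)-E^k(x_{j'},y_i)>\tau$ for at least the fraction $1/128$ of all quadruples $(k,i,j,j')$.

Proof. We work on unit cubes with $L=C_*$. A final rescaling of the variables and the integrands changes only $c_*$.

*The integrands.* In Lemma 2 take the first pair if $n\ge2q$, and the second pair otherwise. Put $R=\delta^{-q}$, $K=M_0R$ and $P=KJ$. In both cases $P=M_0\sigma^{-\kappa}$. Let $m\ge32$ be the least integer for which $P\ge32N$. Then

$$N\le P/32,\qquad K\le P/32,\qquad P\le C_*N,\qquad\sigma\ge c_*(M_0/N)^\alpha. \tag{15}$$

Divide $[0,1]^q$ into $R$ cubes of side $\delta$ with centres $y_i$. Let $\chi_i(y)=(1-2|y-y_i|_\infty/\delta)^+$; for $q=0$ this means $\chi_1=1$. The Hartley matrix

$$H=\big(\cos(2\pi rr'/K-\pi/4)\big)_{r',r=1}^K$$

satisfies $H^\top H=\frac K2I$. Label its rows by the $K$ pairs $(k,i)$. On the $P$-element set $Z=\{(r,\ell)\}$ define

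$$f^k(x,y,(r,\ell))=\phi_\ell(x)\pm\psi_\ell(x)\sum_iH_{(k,i),r}\,\chi_i(y),$$

with one common sign to be chosen. The last sum has modulus at most one and Lipschitz constant at most $2/\delta$. By Lemma 2, the $f^k$ are convex in $x$, their moduli and Lipschitz constants are at most $C_*$, and the property a holds.

*The sign.* Let $\Gamma_\pm$ be the matrix of the values $f^k(x_j,y_i,z)$. Its $P$ columns are indexed by $z$. Its $K(J+1)\le2P$ rows form $K$ blocks indexed by $(k,i)$. We have $\Gamma_+-\Gamma_-=2H\otimes\Psi$, and $H\otimes\Psi$ has at least $P/2$ singular values not smaller than $\lambda_0=c_*\sigma\sqrt P$.

One of $\Gamma_\pm$, say $\Gamma$, has at least $P/4$ singular values not smaller than $\lambda_0$. Otherwise $|(H\otimes\Psi)v|<\lambda_0|v|$ would hold for all nonzero $v$ in a subspace of codimension less than $P/2$. The singular value decomposition now gives a subspace $V\subset R^P$ with $\dim V\ge P/4$ and a linear map $\Gamma^\dagger$ into $V$ such that

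$$\Gamma^\dagger\Gamma=\Pi_V,\qquad\|\Gamma^\dagger\|\le1/\lambda_0 .$$

Here $\Pi_V$ denotes the orthogonal projection.

*The law $F$.* Let $0<\rho<1$. Call $u\in[1,2]^P$ bad if there are a vector $w$ with at most $N$ nonzero coordinates and a vector $t$, constant on each block, such that all but at most $P/16$ coordinates of $\Gamma(w-u)-t$ have modulus at most $\rho\lambda_0$.

The support of $w$ and the set of exceptional rows can be chosen in at most $2^{3P}$ ways. Fix them. Let $V'$ consist of the vectors in $V$ orthogonal to

- all $\Pi_Vw$ with $w$ supported on the fixed set,
- all $\Gamma^\dagger t$ with $t$ constant on each block,
- all $\Gamma^\dagger e$ with $e$ supported on the exceptional rows.

By (15), $\dim V'\ge P/4-N-K-P/16\ge P/8$. Applying $\Pi_{V'}\Gamma^\dagger$ to $\Gamma(w-u)-t$, we obtain $|\Pi_{V'}u|\le\rho\sqrt{2P}$. Thus $u$ lies in the ellipsoid

$$\rho^{-2}|\Pi_{V'}u|^2+|u-\Pi_{V'}u|^2\le6P,$$

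whose volume is at most $C^P\rho^{P/8}$. For a sufficiently small absolute constant $\rho$, the bad vectors have total volume less than one. Choose $u\in[1,2]^P$ that is not bad, and put $F=u/\sum_zu_z$.

*The property b.* Let $\tau=\min\{1,\rho\lambda_0/(2P)\}$. By (15) it has the required size. Given $G$, take $w=(\sum_zu_z)G$, and let $t$ consist of the block medians of $\Gamma(w-u)$.

Since $u$ is not bad, at least the fraction $1/32$ of the numbers $E^k(x_j,y_i)$ differ from the median of their block by more than $\tau$. At least half of these lie on the same side of their medians. Pairing each of them with that half of its block which lies at or on the other side of the median gives b. □

**Remark 1.** The finite set $Z$ may be placed in any $R^s$, with the integrands extended by their values at a nearest point of $Z$. An $N$-point law on $R^s$ then acts as an $N$-point law on $Z$. Atoms outside the support of $F$ therefore do not help.

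## 4. MULTISTAGE PROBLEMS

### 4.1. Multistage analysis

Let $\varepsilon_k$ be given by (4) with $g^k=g^k_F$. The feasible sets do not depend on the laws, so

$$|g^k_{\mathcal G}-g^k_F|(x,y,z)\le\sup_{x'\in X}|Q^{k+1}_{\mathcal G}-Q_F^{k+1}|(x',T^k(y,z)).$$

Moreover,

$$Q^k_{\mathcal G}-Q^k_F=\int g_F^k\,\mathrm d(G_k-F)+\int(g^k_{\mathcal G}-g^k_F)\,\mathrm dG_k.$$

For finitely supported laws, backward induction gives

$$|Q^k_{\mathcal G}-Q^k_F|(x,y)\le\sum_{i=k}^M\varepsilon_i(G_i)\;\mathsf E_{\mathcal G}\big[(1+|y^{i-1}|)^\beta\mid y^{k-1}=y\big]. \tag{16}$$

Here $\mathsf E_{\mathcal G}$ refers to independent innovations with the laws $G_i$.

### 4.2. Approximation of optimal values

We put

$$\Delta(\mathcal G)=\max_k\sup_{x,y}|Q^k_{\mathcal G}(x,y)-Q^k_F(x,y)|$$

and define

$$e_{\rm com}(M,N)=\sup\,\inf_G\Delta(G,\dots,G),\qquad e_{\rm sep}(M,N)=\sup\inf_{G_1,\dots,G_M}\Delta(G_1,\dots,G_M).$$

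The infima are over $N$-point laws. The suprema are over all $M$-stage problems (1), (2), including the choice of $Z$ and $F$, that have the dimensions $n,q$ and fulfil W.1–W.3.

**Theorem 1.** Let $n\ge1$, $q\ge0$, $M\ge1$ and $N\ge3$. Then

$$c_*\frac M{\sqrt N}\Big(1+\frac NM\Big)^{-\alpha}\le e_{\rm com}(M,N)\le Cd^{5/2}\frac M{\sqrt N}\,\omega\Big(1+\frac NM\Big),$$

$$c_*\frac M{\sqrt N}\,(1+N)^{-\alpha}\le e_{\rm sep}(M,N)\le Cd^{5/2}\frac M{\sqrt N}\,\omega(1+N).$$

If $n\ne2q$, then $\omega(t)=t^{-\alpha}$, and the bounds agree up to factors depending only on $n$ and $q$.

Proof. For the upper bounds take $\beta=2$ and $h=0$. By W.3 and (16), $\Delta(\mathcal G)\le4\sum_k\varepsilon_k(G_k)$. For a common law, apply Proposition 3 to $g_F^1,\dots,g_F^M$ together. For separate laws, apply it to each of them alone.

For the lower bound with a common law, use Proposition 4 with $M_0=\min(M,N)$. Repeat its integrands periodically to obtain $f^1,\dots,f^M$. Put $\bar f^k=\int f^k\,\mathrm dF$ for $k\le M$, and $\bar f^{M+1}=0$. Consider the problem with

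$$T^k(y,z)=y,\qquad\mathcal K^k=X,\qquad c^k(x,x',y,z)=f^k(x,y,z)-\bar f^{k+1}(x',y).$$

Backward induction gives $g_F^k=f^k$, so W.1–W.3 hold. With $E^k=\int f^k\,\mathrm d(G_k-F)$, it also gives

$$(Q^k_{\mathcal G}-Q_F^k)(x,y)=E^k(x,y)+\sum_{k'>k}\min_{x'}E^{k'}(x',y).$$

Hence, for every $i$,

$$\Delta(\mathcal G)\ge-\sum_{k=1}^M\min_jE^k(x_j,y_i). \tag{17}$$

By the property a, the number $-\min_jE^k(x_j,y_i)$ is at least the average over $j,j'$ of

$$\big(E^k(x_j,y_i)-E^k(x_{j'},y_i)\big)^+.$$

Each of the $M_0$ integrands occurs at least $M/(2M_0)$ times. Averaging (17) over $i$ and using the property b, we obtain $\Delta(G,\dots,G)\ge M\tau/256$. Since $N/M_0\le1+N/M$, this is the first lower bound.

For separate laws take $M_0=1$. The property b then applies to each $G_k$ individually, and the same argument gives the second lower bound. □

### 4.3. Approximation of decisions

A *$\mathcal G$-optimal policy* is a measurable rule that selects $x^k$ as a minimizer in the definition of $g^k_{\mathcal G}(x^{k-1},y^{k-1},\eta^k)$, whichever value $\eta^k$ takes. Its *loss* is its expected total cost under $F$ minus $Q_F^1(x^0,y^0)$. We need one more assumption.

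W.4 For every system $\mathcal G$ of finitely supported laws, the integrands $g^k_{\mathcal G}$ fulfil W.1 and W.2 with the same $L$. The constants $b_k$ may depend on $\mathcal G$.

**Theorem 2.** Let $M\ge2$ and $N\ge3$.

a. If W.1–W.4 are fulfilled, then there exist $N$-point laws $G_1,\dots,G_M$ such that every $\mathcal G$-optimal policy has, from every initial state, loss at most
$$Cd^{5/2}MN^{-1/2}\omega(1+N).$$

b. There is a problem fulfilling W.1–W.4 in which, for all $N$-point laws $G_1,\dots,G_M$, every $\mathcal G$-optimal policy has loss at least $c_*MN^{-1/2-\alpha}$.

c. There is a problem fulfilling W.1–W.4 in which, for every common $N$-point law, every $\mathcal G$-optimal policy has loss at least $c_*MN^{-1/2}(1+N/M)^{-\alpha}$.

Proof. The function $g^k_{\mathcal G}$ depends only on $G_{k+1},\dots,G_M$. We can therefore choose the laws backwards, applying Proposition 3 at the stage $k$ to the two integrands $g_F^k$ and $g^k_{\mathcal G}$. Both are then integrated with uniform error at most $\epsilon=Cd^{5/2}N^{-1/2}\omega(1+N)$. By (16), $\Delta(\mathcal G)\le4M\epsilon$.

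The total cost of a $\mathcal G$-optimal policy telescopes to

$$Q^1_{\mathcal G}(x^0,y^0)+\sum_{k=1}^M\big[g^k_{\mathcal G}(x^{k-1},y^{k-1},\eta^k)-Q^k_{\mathcal G}(x^{k-1},y^{k-1})\big].$$

Given the past, the $k$th bracket has mean $\int g^k_{\mathcal G}\,\mathrm d(F-G_k)\le\epsilon$. This proves a.

For b use Proposition 4 with $M_0=1$, and for c with $M_0=\min(M-1,N)$. Define $f^k$ and $\bar f^k$ as in the preceding proof. Enlarge the innovation to $(z,i,j,j')$, where the three indices are uniform and independent of each other and of $z$. Put

$$T^k=y_i,\qquad\mathcal K^k=\{x_j,x_{j'}\},\qquad c^k=f^k(x,y,z)-\bar f^{k+1}(x',y_i)+\tau\,\mathbf 1\{x'\ne x_j\}.$$

Then $g^k_F=f^k$, and the loss of any policy equals $\tau$ times the expected number of stages at which it does not select $x_j$.

Let $E^k$ be the error belonging to the $z$-marginal of $G_k$, and let $E^{M+1}=0$. By induction, $Q^k_{\mathcal G}-\bar f^k-E^k$ is constant. Also, $g^k_{\mathcal G}-f^k$ is a function of the innovation alone, with oscillation at most $C$. Thus W.1–W.4 hold once the costs have been divided by an absolute constant.

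A $\mathcal G$-optimal policy must select $x_{j'}$ at the stage $k<M$ whenever

$$E^{k+1}(x_j,y_i)-E^{k+1}(x_{j'},y_i)>\tau.$$

The $z$-marginal of an $N$-point law is an $N$-point law. Each integrand occurs at least $(M-1)/(2M_0)$ times among $f^2,\dots,f^M$. By the property b of Proposition 4, the expected number of such stages is at least $(M-1)/256$. This proves b and c. □

### 4.4. Autoregressive sequences

Finally, we replace W.3 by the following assumption.

D.1 $Z=R^s$, $Y=R^q$ and $y^k=Ay^{k-1}+B\eta^k$ with deterministic matrices $A$ and $B$. For some $\beta\in(1,2]$, the number $\mu_\beta=(\int|Bz|^\beta F(\mathrm dz))^{1/\beta}$ is finite.

This includes the model $\xi^k=A\xi^{k-1}+\eta^k$ of [8] when the data of the stage $k$ depend on the process only through $\xi^k$. One may then take $y^k=A\xi^k$, so that $q$ is the rank of $A$.

**Theorem 3.** Let $N\ge3$ and $S=\sum_{i=0}^{M-1}\|A^i\|$. If W.1, W.2 and D.1 are fulfilled, then there exists an $N$-point law $G$ such that, for $\mathcal G=(G,\dots,G)$ and all $x\in X$, $y\in R^q$,

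$$|Q^1_{\mathcal G}(x,y)-Q_F^1(x,y)|\le C_\beta d^{5/2}\big[1+S(|y|+\mu_\beta)\big]^\beta\frac M{\sqrt N}\,\omega\Big(1+\frac NM\Big).$$

Proof. Apply Proposition 3 with $h(z)=|Bz|^\beta$. The law $G$ has the same $\mu_\beta$ as $F$. For $y^0=y$ and $k<M$, Minkowski's inequality gives

$$(\mathsf E_{\mathcal G}|y^k|^\beta)^{1/\beta}\le S(|y|+\mu_\beta).$$

The assertion follows from (13) and (16). □

The order of the available moment affects only the constant here. In the grid estimate of [8, Corollary 2] it affects the exponent.

**Remark 2.** Suppose that $X$ is a polytope and that the stages are linear programs with fixed matrices and costs, feasible and bounded for all data. Let their right-hand sides be affine in $x^{k-1}$ and Lipschitz in $\xi^k$. Hoffman's error bound and backward induction show that the $g_F^k$ are convex in $x$ and Lipschitz in $(x,y,z)$. Thus W.1 and W.2 hold after scaling, with $L(z)$ proportional to $1+|z|$. The scale depends on the problem and may grow with $M$.

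Three questions remain open.

1. For $n=2q$, the upper and lower bounds differ by a logarithmic factor.
2. For a common law, every decision of a $\mathcal G$-optimal policy is within $2\Delta(\mathcal G)$ of the infimum in (2), so the loss is at most $2M\Delta(\mathcal G)$. For $n\ne2q$ this matches Theorem 2c in $N$, but leaves a factor $M$.
3. The extremal problems depend on $M$ and $N$. They have convex cost-to-go functions, but for $M\ge2$ they are not convex in the current decision. The exponent of $N$ in Theorem 1 is already attained by a convex problem with $M=1$. We have not shown that the dependence on $M$, or the lower bounds of Theorem 2, remain sharp for fully convex programs.
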